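# Stochastic Comparisons of First-Price Auction Prices and Second-Order Statistics under Heterogeneous Proportional and Modified Proportional Hazard Rate Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equilibrium price of a first-price reverse auction in which the costs are independent and have positive continuous densities on a common bounded interval. Cantillon conjectured that the mean price is at least the mean second-order statistic of the homogeneous sample whose minimum has the same law. First, we prove this in the proportional hazard rate model, for every baseline and every number of bidders, and strengthen it to the increasing concave order. Second, we obtain the usual stochastic order between the heterogeneous and homogeneous prices for modified proportional hazard rate costs with ordered parameters and tilts at most one, under a shape condition on the baseline. Finally, for multiple-outlier modified proportional hazard rate costs, we show that the inequality between the means holds for every baseline if and only if the two survival functions do not cross.

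**Keywords:** Second-order statistic; First-price auction; Modified proportional hazard rate model; Multiple-outlier model; Stochastic orders.

**MSC:** Primary 60E15; Secondary 91B26, 62G30.

## 1. Introduction

Write $X_{1:n}\le\dots\le X_{n:n}$ for the ordered values of $X_1,\dots,X_n$. When the $X_i$ are component lifetimes, $X_{2:n}$ is the lifetime of a fail-safe system. When they are the costs of competing suppliers, it is the price paid in a second-price reverse auction.

Many results show that heterogeneity increases this statistic. Pledger and Proschan (1971) obtained the usual stochastic order in the proportional hazard rate (PHR) model $\overline F_i=\overline F^{\lambda_i}$. Păltănea (2008) compared heterogeneous and homogeneous exponential samples in the hazard rate order, and Yu (2016) extended that comparison to all order statistics. Cai et al. (2017) treated multiple-outlier samples.

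Balakrishnan et al. (2018) combined the PHR model with the tilt of Marshall and Olkin (1997). We write $X\sim MPHR(\alpha,\lambda;\overline F)$, for $\alpha,\lambda>0$, if
$$
\mathbb P(X>c)=\frac{\alpha\overline F^{\lambda}(c)}{1-(1-\alpha)\overline F^{\lambda}(c)} .
$$
Niu (2022) compared second-order statistics in this modified proportional hazard rate model and pointed to reverse auctions as an application.

Procurement contracts, however, are commonly awarded by a *first-price* auction, in which the lowest bidder is paid its own bid. With identically distributed costs, the mean price is still $\mathbb EX_{2:n}$. With heterogeneous costs, the bids solve a singular nonlinear boundary value problem that rarely has a closed form, and the results above do not determine the effect of heterogeneity.

Cantillon (2008) proposed comparing the heterogeneous market with i.i.d. costs $Y_1,\dots,Y_n$ having survival function $(\prod_i\overline F_i)^{1/n}$, so that the lowest cost keeps its law. In the language of costs, her conjecture is that the equilibrium price $P$ satisfies
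$$
\mathbb EP\ge\mathbb EY_{2:n}.\tag{1}
$$
She proved the second-price analogue in general and verified (1) for special families. Some restriction on the distributions is necessary (see Cheng, 2011, and Theorem 4 below), so the question is which models satisfy (1).

The central case is the PHR model, which describes mergers, joint bidding and cartels; see Waehrer and Perry (2003) and Bhattacharya et al. (2020). Marshall et al. (1994) studied it numerically for a uniform baseline, and Fibich et al. (2004) analysed small asymmetries by perturbation. We know of no earlier proof of (1) for this model with a general baseline. We give one for every $n$, and we also determine exactly when (1) holds for all baselines in the multiple-outlier MPHR model. Throughout, costs are independent and have positive continuous densities on a common bounded interval.

Section 2 collects definitions and lemmas. Section 3 establishes the increasing concave and usual stochastic orders. Section 4 treats multiple-outlier costs, and Section 5 concludes.

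## 2. Preliminaries

Monotonicity is meant in the weak sense. We fix $n\ge2$ and put $t=1/n$ and $\theta=1-t$.

**Definition 1.** We write $U\le_{\rm st}V$ (respectively $U\le_{\rm icv}V$) if $\mathbb E\varphi(U)\le\mathbb E\varphi(V)$ for all increasing (respectively increasing concave) functions $\varphi$.

The relation $U\le_{\rm icv}V$ is equivalent to $\int_0^zF_U^{-1}\le\int_0^zF_V^{-1}$ for all $z\in[0,1]$; see Shaked and Shanthikumar (2007).

**Definition 2.** An atomless distribution on a bounded interval $[\underline c,\overline c]$ is *admissible* if it has a positive continuous density on $[\underline c,\overline c)$.

Every MPHR distribution with an admissible baseline is admissible. Bidder $i$ is risk neutral, privately observes its cost $X_i$, and submits a bid not exceeding $\overline c$. The $X_i$ are independent, with admissible distributions $F_i$ on the same interval. Put
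$$
H_i=-\log\overline F_i,\qquad h_i=H_i',\qquad H=\sum_iH_i,\qquad C=H^{-1}.
$$
The next lemma is stated for costs in place of values.

**Lemma 1** (Lebrun, 1999). *A Bayesian equilibrium exists. In every equilibrium the strategies are pure, and there is $\underline b\in(\underline c,\overline c)$ such that the inverse bid functions $c_i$ are increasing differentiable bijections from $[\underline b,\overline c)$ onto $[\underline c,\overline c)$, with $c_i(b)<b$. The functions $\xi_i=H_i(c_i)$ satisfy*
$$
\frac{d\xi_i}{db}=\frac1{n-1}\sum_{j=1}^n\frac1{b-c_j}-\frac1{b-c_i}.\tag{2}
$$

Fix any equilibrium, and use $x=\sum_i\xi_i\in[0,\infty)$ as the independent variable. Since $\mathbb P(P>b)=e^{-x}$, the price is distributed as $b(E)$, where $E$ is standard exponential. Write
$$
\beta=b'(x),\qquad w_i=\xi_i'(x),\qquad \mu_i=b-c_i,\qquad y_i=H(c_i).
$$
Then $w_i\ge0$, $\sum_iw_i=1$ and $\min_iy_i\le x\le\max_iy_i$. System (2) becomes
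$$
(1-w_i)\mu_i=\beta,\qquad \sum_i\frac1{\mu_i}=\frac{n-1}{\beta}.\tag{3}
$$

For $\vartheta>0$, define
$$
b_\vartheta(x)=\mathbb E\,C(x+E/\vartheta)=\int_x^\infty\vartheta e^{-\vartheta(y-x)}C(y)\,dy .
$$
This function decreases in $\vartheta$ and satisfies $b_\vartheta'=\vartheta(b_\vartheta-C)$. By (3), the first-price auction with costs $Y_1,\dots,Y_n$ has price $P^*=b_\theta(H(Y_{1:n}))$. The $H(Y_i)$ are exponential with rate $t$, so $P^*=\mathbb E(Y_{2:n}\mid Y_{1:n})$. Hence
$$
P^*\ge_{\rm icv}Y_{2:n},\qquad \mathbb EP^*=\mathbb EY_{2:n}.\tag{4}
$$

The following comparison is known (Lebrun, 1999; Maskin and Riley, 2000). We include a proof of the form needed here.

**Lemma 2.** *If $h_i\ge h_j$, then $c_i\le c_j$, $w_i\ge w_j$ and $\xi_i\ge\xi_j$.*

**Proof.** Suppose $c_i(x_1)>c_j(x_1)$, and let $x_0$ be the last earlier point at which $c_i=c_j$. By (3), $w_i<w_j$ on $(x_0,x_1]$, so $\xi_i$ has a smaller increment there than $\xi_j$. This contradicts $h_i\ge h_j$ and $c_i(x_1)>c_j(x_1)$. The other two assertions follow from (3). ∎

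**Lemma 3.** *Let $f(x)=n(1-e^{-x/n})$, and put*
$$
M=\frac1\theta\sum_i(w_i-t)\mu_i,\qquad K=\sum_i\int_{C(x)}^{c_i}\bigl(c-C(x)\bigr)\,dH_i(c).
$$
*Then*
$$
\mathbb EP-\mathbb EY_{2:n}=\theta\int_0^\infty e^{-\theta x}\,[\,fM+(f-1)K\,]\,dx .
$$

**Proof.** The density of $H(Y_{2:n})$ is $\psi=\theta fe^{-\theta x}$. It satisfies $\psi'=\theta(1-f)e^{-\theta x}$ and $\psi+\psi'/\theta=e^{-x}$. Integration by parts gives
$$
\mathbb EP-\mathbb EY_{2:n}=\int_0^\infty\psi\,(b-\beta/\theta-C)\,dx .
$$
By (3), $M=\sum_iw_i\mu_i-\beta/\theta$. Also $K'=\sum_iw_ic_i-C$, so the integrand equals $\psi(M+K')$. Since $0\le K\le2(\overline c-\underline c)x$, a second integration by parts completes the proof. ∎

**Lemma 4.** *Let $F_i$ be $MPHR(\alpha_i,\lambda_i;\overline F)$ for $i=1,2$, with $\lambda_1\ge\lambda_2$.*

*(i) If $\lambda_1/\alpha_1\ge\lambda_2/\alpha_2$, the odds ratio $(F_1/\overline F_1)/(F_2/\overline F_2)$ is increasing and at least one. For any admissible pair, this property implies $h_1/h_2\ge F_1/F_2\ge1$.*

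*(ii) If $\lambda_1>\lambda_2$ and $\lambda_1/\alpha_1<\lambda_2/\alpha_2$, then $F_1-F_2$ has exactly one interior zero, and it changes sign there.*

**Proof.** With $T=-\log\overline F$, the odds are $(e^{\lambda_iT}-1)/\alpha_i$. Their logarithmic derivative in $T$ is $\lambda_i/(1-e^{-\lambda_iT})$, which increases strictly in $\lambda_i$. The ratio starts at $(\lambda_1/\alpha_1)/(\lambda_2/\alpha_2)$, and it tends to infinity if $\lambda_1>\lambda_2$. Finally, $(\log(F_i/\overline F_i))'=h_i/F_i$. ∎

## 3. Increasing concave and usual stochastic orders of the price from heterogeneous costs

We begin with the PHR model. No shape condition is placed on the baseline. Replacing $\overline F$ by one of its powers, we may assume that the parameters sum to one.

**Theorem 1.** *Let $\overline F_i=\overline F^{\lambda_i}$, where $F$ is admissible, $\lambda_i>0$ and $\sum_i\lambda_i=1$. Put*
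$$
\vartheta=\frac{\sum_i\lambda_i(1-\lambda_i)^2}{\sum_i\lambda_i(1-\lambda_i)} .
$$
*Then $\vartheta\le\theta$ and*
$$
P\ \ge_{\rm icv}\ b_\vartheta(E)\ \ge_{\rm st}\ P^*\ \ge_{\rm icv}\ Y_{2:n}.
$$
*In particular (1) holds, with equality if and only if $\lambda_1=\dots=\lambda_n$.*

**Proof.** Assume $\lambda_1\ge\dots\ge\lambda_n$. Put
$$
\ell_i=1-\lambda_i,\qquad N=\sum_i\lambda_i\ell_i,\qquad \kappa_i=\lambda_i\ell_i^2/N,
$$
so that $\vartheta=\sum_i\kappa_i$. Since $\lambda_i\ell_i-\lambda_j\ell_j=(\lambda_i-\lambda_j)(1-\lambda_i-\lambda_j)$, the sequence $\lambda_i\ell_i$ is decreasing. Chebyshev's sum inequality gives $1-\vartheta=\sum_i\lambda_i^2\ell_i/N\ge t$. In view of (4), only the first order relation and the equality case remain.

*Step 1: two pointwise inequalities.* Here $\xi_i=\lambda_iy_i$. By (3) and $\sum_i\ell_i^2+N=n-1$,
$$
S:=\sum_i\kappa_i\mu_iy_i'-\beta=\frac1N\Bigl[\sum_i\ell_i^2\mu_i-(n-1)\beta\Bigr].
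$$
The Cauchy–Schwarz inequality and (3) show that
$$
\sum_ia_i^2\mu_i\ge(n-1)\beta\qquad\text{whenever }\sum_ia_i\ge n-1.\tag{5}
$$
Taking $a_i=\ell_i$ gives $S\ge0$. We claim that also
$$
xS+\sum_i\kappa_i\mu_i(y_i-x)\ge0 .\tag{6}
$$

For $x>0$, put $d_i=\lambda_i(1-y_i/x)$, so that $1-d_i=\ell_i+\xi_i/x>0$. The left side of (6) equals
$$
\frac xN\Bigl[\sum_i\ell_i^2(1-d_i)\mu_i-(n-1)\beta\Bigr].
$$
By Lemma 2, $y_i$ increases in $i$ and $\xi_i$ decreases in $i$. Thus the $d_i$, which sum to zero, change sign only from positive to negative. Moreover, $\ell_i/\sqrt{\ell_i+\xi_i/x}$ increases in $i$. It follows that $\sum_id_i\ell_i/\sqrt{1-d_i}\le0$.

The elementary inequality $\sqrt{1-d}\ge1-d/(2\sqrt{1-d})$ now gives
$$
\sum_i\ell_i\sqrt{1-d_i}\ge\sum_i\ell_i=n-1,
$$
and (6) follows from (5).

*Step 2: a change of time scale.* Define
$$
Z=\sum_i\kappa_iy_i,\qquad z=Z/\vartheta,\qquad L=\sum_i\kappa_i\int_z^{y_i}C(y)\,dy,\qquad T=b-b_\vartheta(z)+L .
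$$
Since $C$ is increasing, Jensen's inequality gives $L\ge0$. Differentiation gives $T'=(T-L)Z'-S$, and hence $(e^{-Z}T)'\le-e^{-Z}S$. As $T$ is bounded below and $Z\to\infty$,
$$
e^{-Z(x)}T(x)\ge\int_x^\infty e^{-Z}S.\tag{7}
$$

Fix $x$. Both $x$ and $z$ are at most $\max_iy_i$, so $b-C(y)\ge0$ for $y$ between them. Therefore
$$
\begin{aligned}
e^{-\vartheta x}\bigl(b-b_\vartheta(x)\bigr)
&=\int_x^z\vartheta e^{-\vartheta y}(b-C(y))\,dy+e^{-Z}(T-L)\\
&\ge e^{-Z}\Bigl[T+\vartheta\int_x^z(b-C(y))\,dy-L\Bigr]\\
&=e^{-Z}\Bigl[T+\sum_i\kappa_i\int_x^{y_i}(b-C(y))\,dy\Bigr]\\
&\ge e^{-Z}\Bigl[T+\sum_i\kappa_i\mu_i(y_i-x)\Bigr].
\end{aligned}
$$

*Step 3: integration.* Integrate this over $[0,R]$, and apply (7), Fubini's theorem and (6). For every $R>0$ we obtain
$$
J(R):=\int_0^Re^{-\vartheta x}(b-b_\vartheta)\,dx\ \ge\ R\int_R^\infty e^{-Z}S\ \ge0 .
$$
Consequently,
$$
\int_0^Re^{-x}(b-b_\vartheta)\,dx=e^{-(1-\vartheta)R}J(R)+(1-\vartheta)\int_0^Re^{-(1-\vartheta)x}J(x)\,dx\ge0 .
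$$
This is the quantile criterion for $P\ge_{\rm icv}b_\vartheta(E)$.

Equality in (1) forces $J\equiv0$, and hence $S\equiv0$. Equality in (5) makes $\ell_i\mu_i$ independent of $i$, so $w_i=\lambda_i$ by (3). Then $y_i=x$ for all $i$, the $\mu_i$ coincide, and therefore so do the $\ell_i$. The converse follows from (4). ∎

**Remark 1.** Reflecting costs into values gives the statement for selling auctions. If the values have distribution functions $G^{\lambda_i}$, where $G$ is the reflection of an admissible distribution, then unequal exponents yield strictly less expected first-price revenue than equal exponents with the same sum.

**Example 1.** Ten suppliers have uniform costs on $[0,1]$, so the mean price is $2/11\approx0.182$. Suppose five of them merge and produce at their lowest cost. Then $n=6$, $C(y)=1-e^{-y/10}$ and $\vartheta=53/70$. Without solving (2), Theorem 1 gives
$$
\mathbb EP\ge\mathbb Eb_\vartheta(E)=13/66\approx0.197,
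$$
whereas $\mathbb EY_{2:6}=29/154\approx0.188$.

Under a shape condition on the baseline, both MPHR parameters may vary and a stronger order holds.

**Theorem 2.** *Let $X_i\sim MPHR(\alpha_i,\lambda_i;\overline F)$ with $0<\alpha_i\le1$, where both $\lambda_i$ and $\lambda_i/\alpha_i$ decrease in $i$. Suppose that $F$ is admissible with hazard rate $r$, and that $(\overline c-c)^2r(c)$ is decreasing. Then $P\ge_{\rm st}P^*$.*

**Proof.** Lemmas 4 and 2 give $h_1\ge\dots\ge h_n$ and $c_1\le\dots\le c_n$. Hence
$$
\sum_iy_i-nx=\sum_{i<j}\int_{c_i}^{c_j}(h_i-h_j)\,dc\ge0 .
$$
Each ratio $h_i/r=\lambda_i/(1-(1-\alpha_i)\overline F^{\lambda_i})$ is decreasing. Thus, for fixed $b\le\overline c$, the function $(b-c)^2H'(c)$ decreases on $c<b$. Equivalently, the increasing function $y\mapsto1/(b-C(y))$ is convex.

By (3) and Jensen's inequality,
$$
\frac\theta\beta=\frac1n\sum_i\frac1{b-C(y_i)}\ge\frac1{b-C(x)} .
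$$
Therefore $e^{-\theta x}(b-b_\theta)$ is decreasing. It tends to zero, so $b\ge b_\theta$. ∎

**Remark 2.** Uniform and truncated exponential baselines satisfy the shape condition of Theorem 2.

## 4. Expected price from multiple-outlier costs

We now remove the shape condition when there are two types of bidders. The first result is nonparametric.

**Theorem 3.** *Let $p\ge1$ bidders have cost distribution $F_1$, and let $q=n-p\ge1$ bidders have cost distribution $F_2$. Suppose that both distributions are admissible and that $(F_1/\overline F_1)/(F_2/\overline F_2)$ is increasing and at least one. Then (1) holds.*

**Proof.** We add an exact derivative to the integrand of Lemma 3 so that it becomes nonnegative.

*Step 1: notation.* By Lemmas 4 and 2, bidders of one type bid alike, so we index all quantities by type. Put
$$
\pi_1=p/n,\quad \pi_2=q/n,\quad v=w_1-w_2\in[0,1],\quad \Delta=c_2-c_1\ge0,\quad \overline\mu=\pi_2\mu_1+\pi_1\mu_2 .
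$$
Then $w_1=t+\pi_2v$ and $w_2=t-\pi_1v$, and (3) gives
$$
v\overline\mu=\theta\Delta,\qquad \beta-\theta\overline\mu=-[\theta(\pi_2-\pi_1)+\pi_1\pi_2v]\Delta.\tag{8}
$$

For $c\in[c_1,c_2]$, let
$$
k(x,c)=\min\Bigl\{\frac{H_1(c)-\xi_1}{\pi_2},\ \frac{\xi_2-H_2(c)}{\pi_1}\Bigr\}.
$$
The first entry is the minimum on the *left side* $c<C(x)$, and the second is the minimum on the *right side* $c>C(x)$. By Lemma 3, it suffices to prove that $\int_0^\infty e^{-\theta x}I\,dx\ge0$, where
$$
I=\frac{fv\Delta}\theta+(f-1)\int_{c_1}^{c_2}k\,dc .
$$

Let $\eta(x)=(H_1-H_2)(C(x))$. The maximum of $k$ is attained at $C(x)$ and equals $s^*=\eta-\xi_1+\xi_2$, and $s^*\le\eta\le x/p$. Define
$$
u=e^{-x/n}=1-tf,\qquad a=e^{-x},\qquad \phi=1-a,\qquad s=\min\Bigl\{s^*,\frac{\phi}{2\theta p}\Bigr\},\qquad g=s'+v .
$$
At the point $C(x)$ we have $F_1-F_2=u(e^{\pi_1\eta}-e^{-\pi_2\eta})$, and $pF_1+qF_2\le f$ by the AM–GM inequality. Since $h_1/h_2\ge F_1/F_2$ and $\eta\ge s$,
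$$
1\ge\eta'=\frac{h_1-h_2}{ph_1+qh_2}\ge\frac{F_1-F_2}{pF_1+qF_2}\ge\frac{us}f\,e^{(\pi_1-\pi_2)s/2}.
$$
Thus, for almost every $x$, one of the following alternatives holds:

- **(U)** $s=s^*$ and $\dfrac{us}fe^{-(1/2-t)s}\le g\le1$;
- **(C)** $s=\phi/(2\theta p)$ and $g=v+as/\phi$.

*Step 2: the exact derivative.* Let $\rho=(f-1-\theta)_+$ and $\tau=(1-\rho/(4\theta^3))_+$. Set
$$
(\sigma,\kappa)=\begin{cases}(\pi_2,\ \rho/\theta)&\text{on the left side},\\[2pt] \bigl(-\pi_1,\ n\theta(1+\theta/2)(1-\tau)\bigr)&\text{on the right side}.\end{cases}
$$
With $j=(s-k)_+$, define
$$
m=\tfrac12\theta j^2+\kappa jk,\qquad \Phi=\tfrac12\theta s^2\overline\mu-\int_{c_1}^{c_2}\sigma m\,dc .
$$
Since $m=0$ at $c=C(x)$, the function $\sigma m$ is locally Lipschitz. The function $\Phi$ is locally Lipschitz and bounded, with $\Phi(0)=0$. Hence $\int_0^\infty e^{-\theta x}(\Phi'-\theta\Phi)\,dx=0$.

The terms containing $c_1'$ and $c_2'$ cancel in $\Phi'$. Where $j>0$, we have $k_x=-t/\sigma-v$ and $j_x=t/\sigma+g$. Put
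$$
A=\frac f\theta-\frac\theta2\pi_1\pi_2s^2,\qquad \chi=\frac{\theta^2}2(\pi_2-\pi_1)s^2 .
$$
Using (8), we find
$$
I+\Phi'-\theta\Phi=\frac{\overline\mu}\theta\,(Av^2+\theta^2sg)+\int_{c_1}^{c_2}B\,dc .
$$
Here $B=(f-1)k-\theta^2s-\chi$ where $k>s$. Where $k<s$,
$$
\begin{aligned}
B={}&(f-1-\theta^2-t\kappa)k+(t\kappa-\theta)j-\chi\\
&+\sigma\bigl[\tfrac12\theta^2j^2+(\theta\kappa-\kappa')jk+\kappa jv-g(\theta j+\kappa k)\bigr].
\end{aligned}\tag{9}
$$
Since $\Delta=v\overline\mu/\theta$, it is enough to prove the pointwise inequality
$$
Q:=Av^2+\theta^2sg+vB\ge0 .
$$

*Step 3: elementary bounds.* We have $\phi\le\min\{f,1\}$, $\theta s\le\phi/2$, $\pi_1s\le t\phi/(2\theta)\le t$, $\pi_2\le\theta$ and $\pi_2-\pi_1\le1-2t$. Therefore
$$
A\ge\frac f\theta-\frac{t\phi^2}8\ge\max\Bigl\{f,\frac{uf}\theta,\frac{31f}{32\theta}\Bigr\},\qquad
\chi\le\theta^2(\tfrac12-t)s^2\le\tfrac14\theta(1-2t)s .
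$$
Also $u\ge\theta^2-t\rho$, with equality if $\rho>0$. Bernoulli's inequality and $\theta^n\ge1/4$ give
$$
4\sqrt a\ge1-\rho/(2\theta^2).\tag{10}
$$

Under (U),
$$
g\ge\frac{(1+2\theta)us}{4\theta f}\ge g_1:=\frac{us}{2\theta f},\qquad 2\sqrt{A\theta^2sg_1}\ge\tfrac54\sqrt u\,s.\tag{11}
$$
Finally, $4(A-\theta^2s)/\phi\ge4/\theta-t/2-2\theta\ge(\frac54+2t)^2$. By AM–GM,
$$
(A-\theta^2s)v^2+\theta^2as^2/\phi\ge\theta(\tfrac54+2t)\sqrt a\,sv.\tag{12}
$$

*Step 4: proof that $Q\ge0$.* Suppose first that $\rho=0$, so that $\kappa=0$. The second line of (9) is at least $-\theta^2gj$ on the left and at least $-\frac12\theta^2\pi_1sj$ on the right. The resulting lower bounds are affine on the segment $j+k=s$, so only its endpoints need checking. The following four cases therefore cover everything.

*Case 1: $k>s$, or $\rho=0$ and $k=s$.* Here
$$
Q=Av^2+\theta^2s(g-v)+[(f-1)k-\chi]v .
$$

Under (U) we have $k=s$. Since $2\sqrt\theta\ge1+\theta^2$ on $[\frac12,1]$,
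$$
Av^2+\theta^2sg\ge2\sqrt\theta\,u\,e^{-(1/2-t)f/2}sv\ge[1+\theta^2-(\tfrac12+t)f]\,sv .
$$
Together with $\chi\le(\frac12-t)fs$, this gives $Q\ge0$.

Under (C), the first two terms of $Q$ are at least $2\theta sv\sqrt{Aa/\phi}$. Suppose $f\ge1$, and recall that $\chi\le\theta s/4$. If $\rho=0$, those two terms dominate $\chi v$ by (10). If $\rho>0$, then $(f-1)k\ge\theta s\ge\chi$.

Now suppose $f<1$ under (C). Then $\sqrt a\ge1-f/2$, so $\sqrt{A/\phi}\ge1+f/8$. Also $k\le x/p\le\phi/(p\sqrt a)$ and $\chi\le f\phi/(8p)$. Thus
$$
Q\ge\frac{\phi v}p\Bigl[\Bigl(1+\frac f8\Bigr)\Bigl(1-\frac f2\Bigr)-\frac{1-f}{1-f/2}-\frac f8\Bigr]\ge0 .
$$

*Case 2: left side, $\rho=0$ and $j=s$.* The bound to check is
$$
Av^2+\theta^2sg(1-v)-\theta\bigl[1+\tfrac14(1-2t)\bigr]sv\ge0 .
$$
Under (U), (11) and $u\ge\theta^2$ allow us to replace $g$ by $\theta(1+2\theta)s/(4f)$. By AM–GM and $\theta s\le f/2$, it then suffices that
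$$
\sqrt{\tfrac{31}{32}(1+2\theta)}\ge\tfrac18(6+5\theta+2\theta^2).
$$
This holds at $\theta=\frac12$ and $\theta=1$, and hence between them by concavity.

Under (C), the bound follows from (12), because $\frac14+\frac t2+\frac a2\le(\frac54+2t)\sqrt a$ for $\sqrt a\in[\frac14,1]$.

*Case 3: left side, $\rho>0$ and $k<s$.* Here $\kappa'=u/\theta$. Using $s^2-j^2\le k/\theta$ and $j\le1/(2\theta)$ in (9), we get
$$
B\ge\Gamma(g)k-(u/\theta+\theta^2g)j,\qquad \Gamma(g)=\rho(1-g)-2\theta^2+\frac\theta2+\frac u{2\theta}.
$$
For $g\le\frac14$ we have $\Gamma(g)\ge-u$. Indeed, $\rho=n(\theta^2-u)$, so it is enough to check this at $u=0$ and $u=\theta^2$.

Under (U), the resulting bound on $Q$ is affine in $g\in[g_1,1]$. At $g=g_1\le\frac14$, the bound on $B$ is at least $-(u/\theta+u/4)s\ge-\frac54\sqrt u\,s$, and (11) applies. At $g=1$, the bound on $Q$ is at least
$$
s\,[(1+\theta)v^2+\theta^2-\theta(1+\theta)v]\ge0 .
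$$

Under (C), we have $as/\phi\le a\le\frac14$, and we check the endpoints of $j+k=s$. At $k=s$, the bound on $Q$ is at least $(A-\rho s)v^2+(\theta^2-u)sv\ge0$. At $j=s$, we apply (12), since (10) gives
$$
u/\theta-\theta^2+\theta^2as/\phi\le\theta(4t+\tfrac14)\sqrt a\le\theta(\tfrac54+2t)\sqrt a .
$$

*Case 4: right side and $k<s$, with $j=s$ if $\rho=0$.* We claim that
$$
B\ge-\tau\theta(1+\theta/4)s-t\kappa v.\tag{13}
$$
For $\rho=0$ this follows from $\chi+\frac12\theta^2\pi_1s^2=\frac12\theta^2\pi_2s^2\le\theta^2s/4$.

For $\rho>0$, discard the nonnegative terms of (9) containing $\kappa'$ and $g$, and use $f-1\ge\theta+4\theta^3(1-\tau)$. This gives $B\ge B_\tau-t\kappa v$, with $B_\tau$ affine in $\tau$. As before, $B_1\ge-\theta(1+\theta/4)s$. Using $\pi_1s\le t$ and $\chi\le\theta^2(\frac12-t)s$, we also find
$$
sB_0/\theta^2\ge(3\theta-1)k^2+\tfrac t2j^2+(\tfrac32\theta-1)jk\ge0 .
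$$
For $n\ge3$ all the coefficients are nonnegative, and for $n=2$ the form is $(2k^2+j^2-jk)/4$. This proves (13).

Under (U), we have $A-t\kappa\ge\tau A$ and $u\ge\tau\theta^2$. By (11),
$$
(A-t\kappa)v^2+\theta^2sg\ge\tfrac54\tau\theta sv,
$$
so $Q\ge0$.

Under (C), (10) gives $\tau(1+\theta/4)-\theta\le(1+3t)\sqrt a$. Also $t\kappa\le\rho/\theta$, so $4(A-t\kappa)/\phi\ge4/\theta-t/2\ge(1+3t)^2$. Hence
$$
Q\ge(A-t\kappa)v^2+\theta^2as^2/\phi-\theta(1+3t)\sqrt a\,sv\ge0 .
$$
This completes the proof. ∎

Within the MPHR model, the condition of Theorem 3 is also necessary.

**Theorem 4.** *Fix $p,q\ge1$ and positive $\alpha_1,\alpha_2,\lambda_1,\lambda_2$. Let $p$ bidders have $MPHR(\alpha_1,\lambda_1;\overline F)$ costs and $q$ bidders have $MPHR(\alpha_2,\lambda_2;\overline F)$ costs. Then (1) holds for every admissible baseline $F$ if and only if*
$$
(\lambda_1-\lambda_2)\Bigl(\frac{\lambda_1}{\alpha_1}-\frac{\lambda_2}{\alpha_2}\Bigr)\ge0,
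$$
*that is, if and only if the two survival functions do not cross.*

**Proof.** Sufficiency follows from Lemma 4 and Theorem 3, after relabelling the types if necessary.

Suppose the product is negative. Write $H_i=L_i\circ H$. The $L_i$ are smooth bijections of $[0,\infty)$ with positive derivatives, and they do not depend on $F$. By Lemma 4, $\eta=L_1-L_2$ has a single positive zero $y^*$, where it changes sign. Any bounded continuously differentiable function $C$ on $[0,\infty)$ with $C'>0$ arises from an admissible baseline, so it suffices to construct $C$. Below, sums run over all $n$ bidders.

For a bounded increasing function $C_0$, put
$$
K_0(x)=\sum_i\int_x^{L_i^{-1}(x/n)}\bigl(C_0(y)-C_0(x)\bigr)\,dL_i(y),\qquad \delta=\int_0^{y^*}\psi'K_0\,dx,
$$
with $\psi$ as in Lemma 3. If $C_0$ is the indicator of $(y_0,\infty)$, then $K_0$ is positive between $nL_1(y_0)$ and $nL_2(y_0)$ and vanishes elsewhere. Since $\psi'>0$ near zero, $\delta>0$ for small $y_0$. By bounded convergence, we may fix a smooth bounded $C_0$ with $C_0(0)=0$, $C_0'>0$ and $\delta>0$.

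For small $\varepsilon>0$, solve (3) on $[0,y^*+1]$ as an initial value problem, with
$$
c_i=\varepsilon C_0(L_i^{-1}(\xi_i)),\qquad \xi_i(0)=0,\qquad b(0)=1 .
$$
Call the solution $(\hat\xi,\hat b)$. Uniformly on this interval, $w_i=t+O(\varepsilon)$ and $\mu_1-\mu_2=O(\varepsilon)$. Hence $M=O(\varepsilon^2)$ and $K=\varepsilon K_0+o(\varepsilon)$.

The function $\eta-\hat\xi_1+\hat\xi_2$ has a zero $x_\varepsilon$ tending to $y^*$. At this zero $\hat\xi_i=L_i(x_\varepsilon)$, and so $K(x_\varepsilon)=0$. Put $\overline c=\hat b(x_\varepsilon)$. Let $\hat C=\varepsilon C_0$ on $[0,x_\varepsilon]$, and set $\hat C=\hat b=\overline c$ beyond $x_\varepsilon$. The calculation of Lemma 3 gives
$$
\int_0^\infty\hat b\,e^{-x}dx-\int_0^\infty\hat C\psi\,dx=\int_0^{x_\varepsilon}(\psi M-\psi'K)\,dx=-\varepsilon\delta+o(\varepsilon).
$$
Fix $\varepsilon$ so that this is negative. Choose a smooth $C$ with $C'>0$ that agrees with $\hat C$ on $[0,x_\varepsilon]$ and then tends to $\overline c$ so quickly that
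$$
\mathbb EY_{2:n}=\int_0^\infty C\psi\,dx>\int_0^\infty\hat b\,e^{-x}dx .
$$

Consider any equilibrium for this baseline. As functions of the bid, both $\xi$ and $\hat\xi$ solve (2). The right side of the $i$th equation is locally Lipschitz and increasing in $\xi_j$ for $j\ne i$. By Kamke's comparison theorem (Smith, 1995), solutions that are ordered componentwise at one bid remain ordered at larger bids.

If $\underline b\ge1$, then $\xi\le\hat\xi$ stays bounded as the bid tends to $\overline c$, contrary to Lemma 1. Hence $\underline b<1$, and $\xi\ge\hat\xi$ on $[1,\overline c)$. It follows that $b(x)\le\hat b(x)$ for all $x$, and therefore $\mathbb EP<\mathbb EY_{2:n}$. ∎

**Remark 3.** The MPHR cumulative hazard is concave in $1/\alpha$, and it is concave in $\lambda$ when $\alpha\le1$. Hence, wherever (1) has been proved above, the $Y_i$ may be replaced by i.i.d. MPHR variables with averaged parameters. One averages $1/\alpha_i$ when $\lambda$ is common, and $\lambda_i$ when $\alpha\le1$ is common. These are first-price counterparts, in expectation, of the heterogeneous-versus-homogeneous comparisons of Niu (2022) for independent samples of fixed size.

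**Example 2.** Take $(\alpha_2,\lambda_2)=(1/2,1)$ and $\lambda_1=3/2$, with any $p,q\ge1$. If $\alpha_1\le3/4$, the buyer pays at least the homogeneous price on average, for every admissible baseline. If $\alpha_1>3/4$, there is an admissible baseline for which the buyer pays strictly less on average.

## 5. Concluding remarks

For independent admissible costs, the conclusion that heterogeneity raises the price extends from second-price to first-price reverse auctions throughout the PHR model. In the multiple-outlier MPHR model, it extends for all baselines exactly when the survival functions do not cross.

For three or more non-crossing MPHR types outside the PHR model, we have proved (1) only under the additional assumptions of Theorem 2, and we do not know whether they can be dropped. Dependent costs, unbounded supports and comparisons between two heterogeneous markets are not covered.
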